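# Not Even Half the Money: Approximation Limits for Dynamic Recommendations with Soft Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who plans recommendations over time faces changing prices, competing products, user boredom, and limited stock. Lu, Chen, Li and Lakshmanan captured these effects in the problem R-RevMax and stated an approximation guarantee of $1/(4+\epsilon)$. We study how far this factor can be raised. Our main result is that every constant factor above $1-\Omega\approx0.4329$, where $\Omega e^{\Omega}=1$, is NP-hard to achieve. This holds even with unit capacities and one recommendation per user per time step. We also show that the submodularity claim behind the original guarantee is false, and we give a randomized polynomial-time algorithm with factor $0.335$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, our bounds meet in two cases. The threshold is $1/2$ when there is one product class and no two users can adopt the same item at the same step. It tends to $1-1/e$ as the smallest capacity grows.

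## 1. Introduction

Recommendations affect both what a store sells and when it sells it. An early recommendation may secure a sale, but it also uses a display slot, tires the user of similar products, and may take the last unit from a customer who would pay more later.

Lu et al. [16] modeled these trade-offs as a discrete optimization problem, RevMax, and proved it NP-hard. For approximation purposes they introduced R-RevMax, in which capacities are *soft*: an item may be recommended to any number of users, but it earns nothing once it is out of stock. They argued that the objective is submodular and deduced a $1/(4+\epsilon)$-approximation.

How much better can one do? Competition for display slots resembles maximum coverage, which suggests a barrier at $1-1/e$. The choice between selling now and waiting resembles the prophet inequality, which suggests $1/2$. Neither analogy is a proof. In particular, the optimal plan cannot foresee purchases any more than an algorithm can. We show that saturation turns both effects into computational barriers, and that the two can be made to act together.

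Write $b=1-1/e$. Call an instance *staggered* if, for each item and time step, at most one user has a positive adoption probability. Our contributions are as follows.

- We show that the objective is not submodular and that the algorithm invoked in [16] has no constant guarantee (§3).
- We prove that R-RevMax is NP-hard to approximate beyond $1-\Omega$, along with two bounds for special cases (§4).
- We give a randomized algorithm that restores a constant guarantee and raises it above $1/3$ (§5).

| Instances | Achievable, up to $\epsilon$ | NP-hard beyond |
|---|---|---|
| All | $be^{-b}\approx0.3359$ | $1-\Omega\approx0.4329$ |
| Staggered | $b/(1+b)\approx0.3873$ | $1-\Omega$ |
| Staggered, one class | $1/2$ | $1/2$ |
| All capacities at least $\kappa\ge3$ | $b(1-0.92^{\kappa})$ | $b$ |

These are worst-case results. The hard instances have long, though polynomial, horizons and very strong saturation. The algorithm is polynomial for fixed $\epsilon$ but is not meant to be practical.

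## 2. Background and Related Work

The closest work is [16], whose guarantee uses the local search of Lee et al. [15]. We know of no earlier inapproximability result for R-RevMax. Later improvements in submodular maximization do not apply to it, by Proposition 1.

Ma, Simchi-Levi and Zhao [17] obtain a factor $1/2$ for assortment calendars that are fixed in advance under limited inventory. Fata, Ma and Simchi-Levi [5] study multi-stage offers to many customers. Neither model has the saturation term of [16].

Our reduction borrows several ideas. Lemma 1 is Feige's coverage construction [6], stated for families of every size. Khot et al. [12] used copies of a coverage instance to obtain hardness for an allocation problem. The contrast between a sure sale and a long shot is the usual tight example for the prophet inequality [14]. Lemma 3 is a standard martingale argument; see Drucker [4] for a similar use of a random scale. Saturation resembles additive wireless interference, for which multi-scale examples on the line are known [10]. The new part is a saturation gadget that forces a choice among prescribed bundles of items and slots, although each item has a single saturation factor shared by all users.

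Our algorithm rounds a configuration linear program. It uses fair contention resolution [7], a thinning step akin to sub-assortment sampling [8], and attenuation in the style of Alaei [1]. To solve the program we use sketches in the spirit of those for time-decaying sums [3, 13].

## 3. Revenue Maximization with Soft Capacities

### 3.1 Problem Setting and Definition

There are users $U$, items $I$ partitioned into classes, time steps $[T]$, and a display limit $k$. Item $i$ has an integer capacity $\kappa_i\ge1$, a saturation factor $\beta_i\in[0,1]$, and prices $p(i,t)\ge0$. Each triple $z=(u,i,t)$ has a primitive adoption probability $q(z)$. All these numbers are rational and are listed in the input.

A *strategy* $S$ is a set of triples. It is *valid* if it has at most $k$ triples for each user and step.

**Definition 1 (Dynamic Adoption Probability [16]).** The *rivals* of $z=(u,i,t)\in S$ are the other triples $(u,i',\tau)\in S$ with $\tau\le t$ and $i'$ in the class of $i$. The *memory* $M_S(z)$ is the sum of $1/(t-\tau)$ over the rivals with $\tau<t$. With the convention $0^0=1$,
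$$q_S(z)=q(z)\,\beta_i^{M_S(z)}\prod_{z'\text{ rival of }z}(1-q(z')).$$
For $z\notin S$, set $q_S(z)=0$.

Deleting other triples cannot decrease $q_S(z)$. Also, the product over rivals ensures that $\sum_t q_S(u,i,t)\le1$.

**Definition 2 (Revenue).** For each item $i$, every user $v$ independently *demands* $i$ at most once, doing so at step $\tau$ with probability $q_S(v,i,\tau)$. For $z=(u,i,t)$, let $B_S(z)$ be the probability that at most $\kappa_i-1$ users other than $u$ demand $i$ at steps up to and including $t$. Then
$$\mathit{Rev}(S)=\sum_{z=(u,i,t)\in S}p(i,t)\,q_S(z)\,B_S(z).$$

**Problem 1 (R-RevMax).** Find a valid strategy of maximum revenue. We denote this maximum by OPT.

Definition 4 of [16] leaves the law of the other users' adoptions implicit. Definition 2 makes it explicit and agrees with Example 3 there. Our hardness proof is unchanged if primitive probabilities are used inside $B_S$.

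### 3.2 Failure of Submodularity

The following example contradicts Theorem 2 of [16]. It has one user, so capacities play no role.

**Proposition 1.** *The function $\mathit{Rev}$ is not submodular. The algorithm of [15] can return an $O(1/T)$ fraction of OPT, even with one user, one item and no saturation.*

*Proof.* Let $\beta=1$ and $T=n+2$, with $n\ge4$. The triples $z_1,z_2$ at steps 1 and 2 have probability 1 and price 2. The set $F$ of the remaining triples has probabilities $1/n^2$ and prices $n^2$. Then $\mathit{Rev}(F)\ge n-1$, while every strategy containing $z_1$ or $z_2$ earns exactly 2. So $z_2$ has negative marginal revenue for $F$ and zero marginal revenue for $F\cup\{z_1\}$, which violates submodularity.

The algorithm starts from a best singleton, $\{z_1\}$ or $\{z_2\}$. No addition, deletion or swap improves it. Its second and last pass discards that triple and stops at the other one. ∎

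The argument in [16] assumes that a new triple does more harm to a larger strategy. In a larger strategy, however, the triples it would harm may already be worthless.

## 4. Hardness of Approximation

**Theorem 1.** *Fix $\epsilon>0$. On staggered instances with $k=1$, it is NP-hard to approximate R-RevMax within a factor of*

*(a) $1-\Omega+\epsilon$, when all capacities are 1;*

*(b) $1/2+\epsilon$, when all capacities are 1 and there is one class;*

*(c) $1-1/e+\epsilon$, when all capacities equal any prescribed value.*

In our instances, each item can be sold early for one unit of money or kept *open* for late offers, which are unlikely to succeed but carry a high price. The late offers are worth $V$ per item in total. In a yes-instance, a tiny fraction of open items collects nearly all of this, so the revenue per item is about $1+V$. In a no-instance, opening a fraction $\alpha$ collects only about $V(1-e^{-\alpha})$.

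### 4.1 Three Lemmas

We reduce from Label Cover. An instance is a biregular bipartite graph with sides $W,W'$ and a map $\pi_e:\mathbb Z_D\to\Sigma$ for each edge $e$. Labelings $\ell:W\to\mathbb Z_D$ and $\sigma:W'\to\Sigma$ satisfy $e=(w,v)$ if $\pi_e(\ell(w))=\sigma(v)$. For every $\eta>0$, it is NP-hard to distinguish the following cases, with $D$, $|\Sigma|$ and the degrees bounded by constants [2, 18, 6]:

- *Yes:* some pair $(\ell^*,\sigma^*)$ satisfies every edge.
- *No:* every pair satisfies at most an $\eta$ fraction of the edges.

Fix $\delta\in(0,1/3)$, and put $d=\lceil2/\delta\rceil$ and $\eta=d^{-7}$. The first lemma will govern display slots, and the second will govern items.

**Lemma 1.** *One can construct in polynomial time a set $Z$ and subsets $Z(w,\ell)$, for $w\in W$ and $\ell\in\mathbb Z_D$, with these properties. In a yes-instance, the sets $Z(w,\ell^*(w))$ cover $Z$. In a no-instance, for every $\alpha\ge0$, any family of at most $\alpha|W|$ of the sets covers at most a $1-e^{-\alpha}+\delta$ fraction of $Z$.*

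*Proof.* The elements are the tuples $(v,e_1,\dots,e_d,\xi)$, where each $e_r=(w_r,v)$ is an edge and $\xi\in[d]^\Sigma$. Such a tuple lies in $Z(w,\ell)$ if, for some $r$, we have $w_r=w$ and $\xi_{\pi_{e_r}(\ell)}=r$. In a yes-instance, the index $r=\xi_{\sigma^*(v)}$ shows that the tuple is covered.

In a no-instance, let $\Lambda(w)$ be the set of labels chosen for $w$. For a random $(v,e_1,\dots,e_d)$, the number $\nu=\sum_r|\Lambda(w_r)|$ has mean at most $d\alpha$. Call this choice *bad* if $\nu\le d^2$ and two of the $d$ sets $\pi_{e_r}(\Lambda(w_r))$ intersect.

Label each $w$ by a random member of $\Lambda(w)$. Independently, label each $v$ by projecting a random member of a random neighbor's list. Use arbitrary labels when a list is empty. There are fewer than $d^2$ pairs of indices, and in a bad choice every list has size at most $d^2$. So the expected fraction of satisfied edges is at least $d^{-6}\Pr[\text{bad}]$, and hence $\Pr[\text{bad}]\le1/d$.

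If $\nu\le d^2$ and the choice is not bad, the uncovered fraction of vectors $\xi$ is at least
$$(1-1/d)^\nu\ge e^{-\nu/(d-1)}\ge e^{-\nu/d}-1/d.$$
For $\nu>d^2$, the last expression is negative and so is still a lower bound. By Jensen's inequality, the uncovered fraction of $Z$ is at least $e^{-\alpha}-2/d$. ∎

**Lemma 2.** *One can construct in polynomial time a set $X$ and lists $X(w,\ell)$ of its elements, all of one length $\Delta$, with these properties. In a yes-instance, some $A\subseteq X$ with $|A|\le\delta|X|$ contains every list $X(w,\ell^*(w))$. In a no-instance, every labeling $\ell$ and every $f:X\to[0,1]$ satisfy*
$$\mathbb E_{w\in W}\,\mathbb E_{x\in X(w,\ell(w))}f(x)\le\mathbb E_{x\in X}f(x)+\delta.$$

*Proof.* Let $X=W'\times[d]^\Sigma$. For each edge $e=(w,v)$, put into $X(w,\ell)$ all pairs $(v,\xi)$ with $\xi_{\pi_e(\ell)}=1$. In a yes-instance, take $A=\{(v,\xi):\xi_{\sigma^*(v)}=1\}$.

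In a no-instance, let $P_v(\sigma)$ be the fraction of edges $e=(w,v)$ at $v$ with $\pi_e(\ell(w))=\sigma$. Relative to the uniform distribution, the point $x$ on the left-hand side has density
$$\rho(v,\xi)=d\sum_\sigma P_v(\sigma)\,\mathbf 1[\xi_\sigma=1].$$
For fixed $v$, this has mean 1 and variance at most $d\max_\sigma P_v(\sigma)$. Since $\mathbb E_v\max_\sigma P_v(\sigma)\le\eta$, we get $\mathbb E|\rho-1|\le\sqrt{d\eta}\le\delta$. ∎

Our gadget will represent different labels by items with different saturation factors. If all users did this in the same way, the seller could open only the items for one label and sell the rest early. To prevent this, we spread the users over many scales.

Let $L=D^2$, $G=\lceil L/\delta^2\rceil$ and $H=L^G$. View $[H]$ as the leaves of a complete $L$-ary tree, and identify each node with its interval of leaves. The children of a node $J$ are $J_1,\dots,J_L$, from left to right. A *random node* is drawn by choosing a depth uniformly from $\{0,\dots,G-1\}$ and then a uniform node of that depth. For $g:[H]\to[0,1]$, let $g(J)$ be the average of $g$ on $J$.

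**Lemma 3.** *For a random node $J$, we have $\mathbb E\max_j g(J_j)\le g([H])+\delta$.*

*Proof.* The averages along a random root-to-leaf path form a martingale in $[0,1]$. Its $G$ expected squared increments sum to at most 1. Thus $\mathbb E\sum_j(g(J_j)-g(J))^2\le L/G\le\delta^2$. The claim follows from Cauchy–Schwarz and $\mathbb E\,g(J)=g([H])$. ∎

### 4.2 The Construction

Let $V>0$ be a rational constant. Let $n$ be the least multiple of $\Delta|Z|$ that is at least $\max(H,|W|L/\delta)$. Define
$$n_j=n^{7^{L-j}}\quad(j\in[L]),\qquad R=n\,n_1^2.$$
Identify each $j\in[L]$ with a pair $(j^{(1)},j^{(2)})\in\mathbb Z_D^2$.

**Classes and items.** There is a class $c=(a,s_1,s_2)$ for each $a\in W$ and $s_1,s_2\in\mathbb Z_D$, giving $|W|L$ classes. Put
$$\ell_1(c,j)=j^{(1)}+s_1,\qquad \ell_2(c,j)=j^{(2)}+s_2.$$
Class $c$ contains an item $(c,x,h)$ for each $x\in X$ and $h\in[H]$. This item has capacity 1 and saturation factor $2^{-R^h}$. Every item has price 1 at step 1 and price $nV|I|$ afterwards.

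**Early users.** Each item has its own early user, who adopts it with probability 1 at step 1.

**Late users.** There is a late user $u=(w,J)$ for each $w\in W$ and internal node $J$. The late users have disjoint time windows after step 1.

The window of $u$ consists of one *stage* for each $h\in J$, in increasing order. The stages with $h\in J_j$ form *phase* $j$. Such a stage contains $n_j$ time steps called *slots*. Each of them comes $R^hn^2n_j$ steps after the preceding slot, or after the start of the window. Every slot carries a tag $(r,\zeta)\in[\Delta]\times Z$, and all tags occur equally often in each stage.

A *random slot* is drawn by choosing a uniform $w$, a random node $J$, a uniform phase $j$, a uniform $h\in J_j$, and a uniform slot of that stage. Let $\mu(t)$ be the probability of slot $t$.

**Offers.** Consider a slot $t$ of $u=(w,J)$ in phase $j$ and stage $h$, with tag $(r,\zeta)$. For a class $c=(a,s_1,s_2)$, let
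$$i(c,t)=(c,x,h),\quad\text{where $x$ is the $r$-th entry of }X(w,\ell_2(c,j)).$$
The class is *eligible* at $t$ if $\zeta\in Z(a,\ell_1(c,j))$. In that case the triple $(u,i(c,t),t)$ is called an *offer* and has primitive probability $\mu(t)/n$. Its price times its primitive probability is therefore $V|I|\mu(t)$.

All other probabilities are zero, and $k=1$. The instance is staggered. Since $L$ and $H$ are constants, $R^H$ is polynomially bounded. Hence so are the horizon and the bit lengths of all numbers.

The next lemma says that, for each late user, each class must in effect choose one phase.

**Lemma 4.** *Fix a valid strategy $S$, a late user $u$ and a class $c$.*

*(i) If all triples of $S$ for $u$ and $c$ are offers in one phase, each has saturation discount $\beta^{M}\ge1-1/n$.*

*(ii) If $S$ has at least $n_j/n$ offers of class $c$ to $u$ in phase $j$, every offer of class $c$ to $u$ in a later phase has discount at most $1/n$.*

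*Proof.* (i) An offer in phase $j$ and stage $h$ has at most $Hn_j\le nn_j$ rivals, each at distance at least $R^hn^2n_j$. Thus $R^hM\le1/n$, and the discount is at least $2^{-1/n}\ge1-1/n$.

(ii) Consider an offer in stage $h$ of phase $j'>j$. That stage has length $R^hn^2n_{j'}^2$. There are fewer than $n$ earlier stages, each of length at most $R^{h-1}n^2n_1^2=R^hn$. So every earlier slot of $u$ is within distance $2R^hn^2n_{j'}^2$. Since $n_j\ge n_{j'}^7$ and $n_{j'}\ge n\ge2$,
$$R^hM\ge\frac{n_j}{2n^3n_{j'}^2}\ge\frac{n^2}{2}\ge n.$$
The discount is at most $2^{-n}\le1/n$. ∎

### 4.3 Proof of Theorem 1

**Claim 1.** *In a yes-instance, $\mathrm{OPT}\ge(1-3\delta)(1+V)|I|$.*

For $u=(w,J)$ and $c=(a,s_1,s_2)$, let $j(u,c)$ be the unique phase $j$ with $\ell_1(c,j)=\ell^*(a)$ and $\ell_2(c,j)=\ell^*(w)$.

Take any slot of $u$, say in phase $j$ with tag $(r,\zeta)$. By Lemma 1, there is an $a$ with $\zeta\in Z(a,\ell^*(a))$. Exactly one class $c=(a,s_1,s_2)$ has $j(u,c)=j$, and this class is eligible. Fill the slot with its offer. By Lemma 2, every item $(c,x,h)$ offered in this way has $x\in A$. Recommend all items with $x\notin A$ to their early users, which earns at least $(1-\delta)|I|$.

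The primitive probabilities of the selected offers sum to $1/n$. Hence, for each of them, both the product over rivals and $B_S$ are at least $1-1/n$. So is the saturation discount, by Lemma 4(i). The offers earn at least $(1-1/n)^3V|I|$, and the claim follows from $1/n\le\delta$.

**Claim 2.** *In a no-instance, let $S$ be valid. Call an item open if $S$ does not recommend it to its early user at step 1. If a fraction $\alpha$ of the items is open, then*
$$\mathit{Rev}(S)\le\big(1-\alpha+V(1-e^{-\alpha}+5\delta)\big)|I|.$$

The early users yield at most $(1-\alpha)|I|$. An offer of an item that is not open has $B_S=0$. Any other offer at slot $t$ earns at most $\mu(t)$ times its discount, in units of $V|I|$.

Let $j(u,c)$ now be the first phase $j$ in which $S$ has at least $n_j/n$ offers of class $c$ to $u$. If there is no such phase, let $j(u,c)=L$. We group the offers of $S$ by their phase $j$.

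*Case 1: $j<j(u,c)$.* Phase $j$ of user $u$ contains at most $|W|L\,n_j/n\le\delta n_j$ such offers. It has at least $n_j$ slots, all equally likely. So these offers contribute at most $\delta$ in total.

*Case 2: $j>j(u,c)$.* Each slot holds at most one offer. By Lemma 4(ii), these offers contribute at most $1/n\le\delta$.

*Case 3: $j=j(u,c)$.* For a slot $t$ of user $u$ in phase $j$, let
$$F(t)=\{c: j(u,c)=j\text{ and }i(c,t)\text{ is open}\}.$$
The contribution is at most the probability that some class of $F(t)$ is eligible at a random slot $t$. The set $F(t)$ is determined by $(u,j,h,r)$, and $\zeta$ is uniform given these. Lemma 1 and Jensen's inequality bound the contribution by
$$1-\exp\big(-\mathbb E|F(t)|/|W|\big)+\delta.\tag{1}$$

Given $u$, the event $j=j(u,c)$ has probability $1/L$. Let $\varphi_c$ be the probability that $i(c,t)$ is open, conditional on this event. As there are $|W|L$ classes, $\mathbb E|F(t)|/|W|$ is the average of the $\varphi_c$.

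Fix $c$, and let $\alpha_c$ be the open fraction of its items. Let $g_x(h)$ indicate that $(c,x,h)$ is open, and put $f_J(x)=\max_jg_x(J_j)$. For each node $J$, define a labeling by $\ell_J(w)=\ell_2(c,j((w,J),c))$. Applying Lemma 2 for each $J$, and then Lemma 3 for each $x$, gives
$$\varphi_c\le\mathbb E_J\,\mathbb E_w\,\mathbb E_{x\in X(w,\ell_J(w))}f_J(x)\le\mathbb E_{x\in X}\,\mathbb E_Jf_J(x)+\delta\le\alpha_c+2\delta.\tag{2}$$
Hence (1) is at most $1-e^{-\alpha}+3\delta$. Adding the three cases proves the claim.

**Part (a).** The function $1-\alpha+V(1-e^{-\alpha})$ is largest at $\alpha=\ln V$, where it equals $V-\ln V$. As $\delta\to0$, the ratio of the bounds in the two claims therefore tends to at most $(V-\ln V)/(1+V)$. Take $V$ close to $1/\Omega=e^\Omega$. The ratio approaches
$$\frac{1/\Omega-\Omega}{1+1/\Omega}=1-\Omega.$$

**Part (b).** Keep only one class $c$, with its items and their early users. Make it eligible at every slot, and set $V=L$.

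In a yes-instance, each user $(w,J)$ fills one phase $j$ with $\ell_2(c,j)=\ell^*(w)$. These slots have total probability $1/L$. As in Claim 1, the revenue is at least $2(1-3\delta)|I|$.

In a no-instance, Cases 1 and 2 each contribute at most $1/n\le\delta/L$. By (2), Case 3 contributes at most $\varphi_c/L\le(\alpha+2\delta)/L$. The revenue is thus at most $(1-\alpha)|I|+(\alpha+4\delta)|I|=(1+4\delta)|I|$.

**Part (c).** In the original construction, remove the early users and assign the prescribed capacities. In a yes-instance, the offers of Claim 1 still earn at least $(1-3\delta)V|I|$. In a no-instance, the proof of Claim 2 applies with all items open and gives at most $(1-1/e+5\delta)V|I|$. ∎

## 5. Approximation Algorithm

**Theorem 2.** *For every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds a valid strategy of expected revenue at least $(\gamma-\epsilon)\mathrm{OPT}$, where*

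*(a) $\gamma=be^{-b}$ on all instances;*

*(b) $\gamma=b(1-0.92^\kappa)$ if all capacities are at least $\kappa\ge3$;*

*(c) $\gamma=b/(1+b)$ on staggered instances;*

*(d) $\gamma=1/2$ on staggered instances with one class.*

We first solve the problem for one user and one class. We then combine these solutions in a linear program and round it. Losses of $1-O(\epsilon)$ are absorbed by rescaling $\epsilon$.

### 5.1 One User and One Class

A *plan* for user $u$ and class $c$ is a valid strategy that involves only $u$ and items of $c$.

**Lemma 5.** *For fixed $\epsilon$, there are polynomial-time computable rationals $\tilde q_C(z)\in[0,q_C(z)]$, defined for all plans $C$, with these properties.*

*(i) If $C'$ keeps each triple of $C$ independently with probability $1-\epsilon$, then $\mathbb E\,\tilde q_{C'}(z)\ge(1-\epsilon)^3q_C(z)$.*

*(ii) Given rationals $w_z$ and $\lambda_z$, a plan maximizing $\sum_{z\in C}(w_z\tilde q_C(z)-\lambda_z)$ can be found in polynomial time.*

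*Proof.* Below we define an estimate $\tilde M$ of the memory with $M\le\tilde M\le(1+\epsilon)M$. To obtain $\tilde q_C$, use $\tilde M$ in Definition 1, and round each nonzero factor $1-q(z')$ down to a power of $1-\epsilon/(|I|T)$. Then round the result down to a rational, keeping at least a $1-\epsilon$ fraction.

For (i), condition on $z=(u,i,t)\in C'$. The two roundings cost at most a factor $(1-\epsilon)^2$, and the product over rivals is no smaller in $C'$ than in $C$. Moreover, $\mathbb E[(1+\epsilon)M_{C'}(z)]\le M_C(z)$. For $\beta_i>0$, Jensen's inequality gives $\mathbb E\,\beta_i^{\tilde M}\ge\beta_i^{M_C(z)}$. For $\beta_i=0$, either $q_C(z)=0$ or both memories vanish. This proves (i).

**Sketches.** Pad $T$ to a power of two. Choose a power of two $K$ with $(1+1/K)^4\le1+\epsilon$. The *grid* consists of the nonnegative integers with at most $1+\log_2K$ significant binary digits. Let $r^+$ be the least grid point that is at least $r$, so that $r^+\le(1+1/K)r$.

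For a dyadic interval $Y$, let $N_Y(r)$ count the triples of $C$ in its last $r$ steps. The *sketch* of $Y$ lists $N_Y(r)^+$ at the grid points $r\le|Y|$. This is a monotone sequence of length $O(K\log 2T)$ with $O(K\log 2kT)$ possible values. So there are only $(2kT)^{O(K)}$ sketches, and we may assume $k\le|I|$.

If $g$ steps lie between $Y$ and a later step $t$, the memory that $Y$ contributes at $t$ is
$$\sum_{r=1}^{|Y|}\frac{N_Y(r)-N_Y(r-1)}{g+r}.$$
This is a nonnegative combination of the counts $N_Y(r)$. We estimate it from the sketch by substituting $N_Y(r^+)^+$ for $N_Y(r)$. The inner rounding moves each triple from its position $r$ to a position between $r/(1+1/K)$ and $r$. The outer rounding raises each count by a factor of at most $1+1/K$. The result is an overestimate by a factor of at most $(1+1/K)^2$.

**Contexts.** The steps before $Y$ are tiled by the left siblings of $Y$ and of its ancestors. A tile is *near* $Y$ if fewer than $K|Y|$ steps lie between them, and *far* otherwise. At most $K$ tiles are near. A tile that is far from $Y$ is also far from the descendants of $Y$.

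Descend the dyadic tree. When a tile first becomes far, say at $Y$, estimate its contribution at the first step of $Y$ and round up to a multiple of $1/(KT)$. Use this value throughout $Y$. This costs two more factors of $1+1/K$: distances to the tile vary by at most that factor within $Y$, and a nonzero contribution is at least $1/T$.

The *context* of $Y$ stores the sketches of the near tiles and the sum of the values of the far tiles. At a single step, the context determines the required estimate $\tilde M$. The context also stores the *competition record* of the triples before $Y$, meaning the number of zero factors $1-q(z')$ and the sum of the exponents of the other rounded factors.

**Dynamic program.** The *summary* of $Y$ stores its sketch, its own competition record, and the exact counts of triples in its $\min(K,|Y|)$ equal parts. There are polynomially many contexts and summaries.

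The summaries of two children determine that of their parent $Y$. Indeed, the sketch entries for $r\le|Y|/2$ come from the right child. Larger grid points are multiples of $\max(1,|Y|/2K)$, so their entries come from exact counts. Likewise, the context of $Y$ and the summary of its left child determine the contexts of both children.

For each interval, context and summary, we can therefore compute the best objective value within the interval from the values for its children. At a single step, the context and summary fix $\tilde q_C(z)$ for every triple that could be selected. A knapsack-style dynamic program then finds the best set with the prescribed size and competition record. This proves (ii). ∎

### 5.2 The Linear Program and Its Rounding

We use a variable $x_{u,c,C}\ge0$ for each plan and a variable $y_z\ge0$ for the expected sales of each triple. Let $C_t$ be the part of $C$ at step $t$. Maximize $\sum_{u,i,t}p(i,t)\,y_{u,i,t}$ subject to
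$$\begin{aligned}
\textstyle\sum_Cx_{u,c,C}&\le1&&\text{for all }u,c,\\
\textstyle\sum_{c,C}x_{u,c,C}|C_t|&\le k&&\text{for all }u,t,\\
y_z&\le\textstyle\sum_Cx_{u,c,C}\,\tilde q_C(z)&&\text{for all }z=(u,i,t)\text{ with }i\in c,\\
\textstyle\sum_{u,t}y_{u,i,t}&\le\kappa_i&&\text{for all }i.
\end{aligned}$$
Lemma 5(ii) separates the dual constraints. So the ellipsoid method finds an optimal solution of polynomial support in polynomial time [9].

The optimal value is at least $(1-\epsilon)^3\mathrm{OPT}$. To see this, split an optimal strategy $S$ into plans, subsample them as in Lemma 5(i), and put $y_z=(1-\epsilon)^3q_S(z)B_S(z)$. The last constraint holds because, in every outcome, at most $\kappa_i$ demands for $i$ pass the test in Definition 2.

**Lemma 6.** *Given rational targets $0\le m_z\le by_z$, one can sample in polynomial time a valid strategy $S$, independently across users, with $(1-\epsilon)m_z\le\mathbb E\,q_S(z)\le m_z$ for all $z$. With one class, it suffices that $m_z\le y_z$.*

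*Proof.* We use fair contention resolution [7]. Suppose players request one resource independently, with probabilities $\pi_c$. An efficient rule, which sees only these probabilities and the set of requests, serves each requester with conditional probability exactly $(1-\prod_c(1-\pi_c))/\sum_c\pi_c$. This is at least $b$ when $\sum_c\pi_c\le1$, and it equals 1 for a single player.

Fix a user. Draw a plan for each class independently according to $x$, using the empty plan with the leftover probability. At each step, each plan assigns its triples to distinct, uniformly random positions among the $k$ display positions. For each position, the request probabilities sum to at most 1. Apply the rule to every position, and let $P$ be the set of surviving triples.

Write $C$ for the plan drawn for the class of $z$. The number $a_z=\mathbb E[\mathbf 1[z\in P]\,\tilde q_C(z)]$ is computable and is at least $by_z$, or $y_z$ with one class. For $z\in P$, set $e_z=\tilde q_C(z)m_z/a_z$, taking $e_z=0$ if $m_z=0$. Set $e_z=0$ outside $P$. Then $\mathbb E\,e_z=m_z$ and $e_z\le q_P(z)$.

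It remains to thin $P$. For $P'\subseteq P$, let $\hat q_{P'}$ be a rational vector between $q_{P'}$ and $q_{P'}/(1-\epsilon)$. Let $P_1$ be the support of $e$. Subtract from $e$ the largest multiple $\theta_1\hat q_{P_1}$ that leaves it nonnegative, and repeat on the smaller support. This gives $e=\sum_l\theta_l\hat q_{P_l}$ with nested sets $P_l$.

A triple $z$ in the last set satisfies $q_P(z)\ge e_z\ge q_P(z)\sum_l\theta_l$ and $e_z>0$. Hence $\sum_l\theta_l\le1$. Output $P_l$ with probability $\theta_l$, and the empty set otherwise. ∎

### 5.3 Proof of Theorem 2

Define $B_m(z)$ like $B_S(z)$, with the targets $m$ as demand probabilities. The users are sampled independently, and lowering demands can only increase $B_m$. So Lemma 6 gives
$$\mathbb E\,\mathit{Rev}(S)\ge(1-\epsilon)\sum_{z=(u,i,t)}p(i,t)\,m_zB_m(z).$$
It suffices to choose targets with $m_zB_m(z)\ge\gamma y_z$. Each target can be rounded down to a short rational when it is chosen, at the cost of one more factor $1-\epsilon$.

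Fix an item $i$ of capacity $\kappa$, and put $o_v=b\sum_ty_{v,i,t}$. Then $o_v\le b$ and $\sum_vo_v\le b\kappa$. For parts (a) and (b), consider $z=(u,i,t)$ in three cases.

*Case 1: $\kappa=1$.* Set $m_z=by_z/(1+o_u)$. User $v$ never demands $i$ with probability $1/(1+o_v)$. Hence
$$m_zB_m(z)\ge\frac{by_z}{\prod_v(1+o_v)}\ge be^{-b}y_z.$$

*Case 2: $\kappa=2$.* Use the same targets, and let $s=\sum_{v\ne u}o_v\le2b-o_u$. Then
$$B_m(z)\ge\frac{1+s}{\prod_{v\ne u}(1+o_v)}\ge(1+s)e^{-s}.$$
The right-hand side decreases in $s$. So $m_zB_m(z)\ge by_z\psi(o_u)$, where
$$\psi(o)=\frac{(1+2b-o)e^{o-2b}}{1+o}.$$
On $[0,b]$ we have $(\ln\psi)'\le1-2/(1+b)<0$. Thus $\psi(o_u)\ge\psi(b)=e^{-b}$.

*Case 3: $\kappa\ge3$.* Set $m_z=by_z$. Hoeffding [11, Theorem 4] showed the following for a fixed number of independent Bernoulli trials with a fixed total mean. If the integer $r$ is at least that mean, the probability of at most $r$ successes is smallest when the trials have equal probabilities. Adding trials of probability zero and passing to the limit gives a Poisson bound. Since $b\kappa\le\kappa-1$,
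$$1-B_m(z)\le\Pr[\mathrm{Poisson}(b\kappa)\ge\kappa]\le\frac{1}{1-b}\cdot\frac{(be^{1-b})^\kappa}{\sqrt{2\pi\kappa}}\le\frac{e\cdot0.92^\kappa}{\sqrt{2\pi\kappa}}.$$
The middle step bounds the tail by a geometric series and uses Stirling's formula. The last expression is at most $0.92^\kappa$, which proves (b). It is below $0.4$ for $\kappa\ge4$, and for $\kappa=3$ the Poisson tail itself is below $0.3$. So $B_m(z)\ge0.6>e^{-b}$, which completes (a).

For (c), the triples of item $i$ with $y_z>0$ occur at distinct steps. Go through them in time order and set $m_z=\gamma y_z/B_m(z)$, noting that $B_m(z)$ depends only on earlier targets. By induction, the expected number of earlier sales is at most $\gamma\kappa$. If $\kappa$ other users have already demanded the item, then $\kappa$ units have been sold. Markov's inequality gives $B_m(z)\ge1-\gamma$, and so
$$m_z\le\frac{\gamma}{1-\gamma}\,y_z=by_z,$$
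as Lemma 6 requires. With one class we need only $m_z\le y_z$, so $\gamma=1/2$ works. This proves (d). ∎

## 6. Conclusions and Future Work

The factor $1/4$ stated for R-RevMax can be raised to $0.335$, by a method that does not use submodularity. It cannot be raised to $0.433$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, the threshold is $1/2$ for staggered instances with one class, and it converges exponentially fast to $1-1/e$ as capacities grow.

We have not determined the threshold for general instances, and we do not claim that $1-\Omega$ is tight. A better algorithm might coordinate the users who compete for an item, whereas ours samples them independently. It would also be interesting to find the threshold when all items share one saturation factor, since our reduction relies on having many.
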